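# The optimal rate of asymptotic regularity for Cesàro means of nonexpansive mappings under power type moduli

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a nonexpansive self-mapping of a bounded closed convex subset of a uniformly convex Banach space. By a theorem of Bruck, the fixed point residual of the $n$th Cesàro mean of $T$ tends to zero uniformly. We determine the worst-case rate in the class of $p$-uniformly smooth and $q$-uniformly convex spaces, where $1<p\le 2\le q<\infty$. In every such space the residual is $O(\exp(-c\sqrt{\log n}))$. If $p=q=2$, it decays like a power of $n$. For every other pair $(p,q)$, we construct a renorming of $\ell_2$ in this class, a nonexpansive self-mapping of a compact convex set, and an orbit whose residual is at least $\exp(-C\sqrt{\log n})$ for all large $n$. Thus the rate is polynomial throughout the class exactly when $p=q=2$. Otherwise its optimal order is $\exp(-\Theta(\sqrt{\log n}))$.

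**Keywords:** Cesàro mean; nonexpansive mapping; asymptotic regularity; approximate fixed point; uniform convexity

**Mathematics Subject Classification:** 47H09, 47H25, 47J26, 46B20

## 1. Introduction

Let $K$ be a nonempty, bounded, closed and convex subset of a real Banach space $X$, and let $T:K\to K$ be nonexpansive. The Cesàro means of $T$ are

$$T_nx=\frac1n\sum_{j=0}^{n-1}T^jx. \tag{1.1}$$

Baillon [1] proved that they converge weakly to a fixed point when $X$ is a Hilbert space. Bruck [6, 7] extended the theory to uniformly convex spaces, and showed that there

$$\lim_{n\to\infty}\ \sup_{x\in K}\|T_nx-TT_nx\|=0. \tag{1.2}$$

Property (1.2) allows Cesàro averaging to be used inside iterative methods, such as those of Shimizu and Takahashi [14] and Deepho et al. [9]. Ugboh et al. [15, Lemma 2.7] recall it when building an averaging step into their method for split equilibrium, fixed point and variational inequality problems. That paper is our starting point. It is concerned with speed, whereas (1.2) gives no rate.

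In a Hilbert space, the residual in (1.2) is at most $\operatorname{diam}(K)/\sqrt n$, by Brézis and Browder [5]. The means themselves need not converge strongly, even for firmly nonexpansive mappings [3]. For general uniformly convex spaces, the closest work is that of Freund and Kohlenbach [10, 11], who extracted an explicit rate from Bruck's proof. That proof composes a two-point modulus with itself, and the number of compositions needed for accuracy $\varepsilon$ is at least a power of $1/\varepsilon$. Even for a modulus of convexity of power type, the resulting bound on $n$ is at least doubly exponential in a power of $1/\varepsilon$. In contrast, the Krasnosel'skiĭ–Mann iteration has residual $O(n^{-1/2})$ in every normed space [8].

It is therefore natural to ask: *what is the true rate in (1.2), and which geometric hypotheses make it polynomial?*

We answer this question for the classes of spaces defined by moduli of power type. Our results are the following.

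1. In every $q$-uniformly convex space, the residual is $O(\exp(-c\sqrt{\log n}))$. Hence $\exp(O(\log^2(1/\varepsilon)))$ terms give accuracy $\varepsilon$ (Theorem 3.1).
2. In every space that is both 2-uniformly convex and 2-uniformly smooth, the residual decays like a power of $n$ (Theorem 3.2).
3. If either exponent 2 is relaxed, however slightly, the first bound is attained in a suitable renorming of $\ell_2$, up to the constant in the exponent (Theorem 3.3).

As in [7], we pass through convex hulls of approximate fixed points and use Maurey's sampling method [13]. The gain comes from applying the resolvent of $I-T$ after each averaging step, which prevents the losses from compounding as they do in Bruck's argument. The second result also needs an almost-convexity inequality (Lemma 3.3). The third uses a dissipative vector field with a very small velocity at the vertices of a simplex and a much larger one at its center.

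Section 2 collects the tools. Section 3 states the main results and proves the upper bounds. Section 4 constructs the example, and Section 5 concludes.

## 2. Preliminaries

**Definition 2.1.** Let $1<p\le2\le q<\infty$, and put

$$\delta_X(\varepsilon)=\inf\Big\{1-\Big\|\frac{u+v}2\Big\|:\|u\|=\|v\|=1,\ \|u-v\|\ge\varepsilon\Big\},$$

$$\rho_X(\tau)=\sup\Big\{\frac{\|u+d\|+\|u-d\|}2-1:\|u\|=1,\ \|d\|=\tau\Big\}.$$

The space $X$ is *$q$-uniformly convex* if $\delta_X(\varepsilon)\ge c\varepsilon^q$ for some $c>0$. It is *$p$-uniformly smooth* if $\rho_X(\tau)\le C\tau^p$ for some $C$.

Every uniformly convex space has an equivalent norm with both properties for some $p$ and $q$ [12]. We write

$$\Delta(u,d)=\tfrac12\big(\|u+d\|^2+\|u-d\|^2\big)-\|u\|^2 .$$

**Lemma 2.1.** [2] *The space $X$ is $q$-uniformly convex if and only if, for some $\gamma\in(0,1]$,*

$$\|u\|^q+\gamma\|d\|^q\le\tfrac12\big(\|u+d\|^q+\|u-d\|^q\big)\qquad\forall\,u,d\in X. \tag{2.1}$$

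*It is both 2-uniformly convex and 2-uniformly smooth if and only if, for some $\kappa\ge1$,*

$$\kappa^{-1}\|d\|^2\le\Delta(u,d)\le\kappa\|d\|^2\qquad\forall\,u,d\in X. \tag{2.2}$$

Under (2.2), the function $\frac12\|\cdot\|^2$ is strongly convex and smooth. Its derivative $J$, the duality mapping, satisfies (see [16, Section 3.5])

$$\langle u-v,Ju-Jv\rangle\ge\kappa^{-1}\|u-v\|^2,\qquad \|Ju-Jv\|\le\kappa\|u-v\|. \tag{2.3}$$

In particular, $\|u+d\|^2\le\|u\|^2+2\langle d,Ju\rangle+\kappa\|d\|^2$. Hence independent centered random vectors $Z_i$ satisfy

$$\mathbb E\Big\|\sum_i Z_i\Big\|^2\le\kappa\sum_i\mathbb E\|Z_i\|^2. \tag{2.4}$$

For a nonexpansive $T:K\to K$, put $A=I-T$ and $F_\delta=\{x\in K:\|Ax\|\le\delta\}$. The mapping $A$ is 2-Lipschitz. When $X$ is smooth, it satisfies

$$\langle Ax-Ay,J(x-y)\rangle\ge0. \tag{2.5}$$

**Lemma 2.2.** *For $x\in K$ and $t>0$ there is a unique $Q_tx\in K$ with $x-Q_tx=tAQ_tx$. Moreover,*

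$$\|Q_tx-a\|\le\|x-a\|+t\|Aa\|\qquad\forall\,a\in K. \tag{2.6}$$

*Proof.* The point $y=Q_tx$ is the fixed point of the contraction $y\mapsto(x+tTy)/(1+t)$ of $K$. The identity $(1+t)(y-a)=x-a-tAa+t(Ty-Ta)$ gives (2.6). $\square$

**Lemma 2.3.** (Nagumo's theorem; see [4].) *Let $v$ be a $C^1$ vector field near a compact convex set $K\subset\mathbb R^N$. Suppose that for each $z\in K$ we have $z+\varepsilon v(z)\in K$ for all small $\varepsilon>0$. Then the forward flow of $v$ exists for all time on $K$ and leaves $K$ invariant.*

## 3. Main results

By scaling, the following normalization loses no generality.

**Assumption 3.1.** The set $K\subset X$ is nonempty, closed and convex, $\operatorname{diam}K\le1$, and $T:K\to K$ is nonexpansive.

A standard product-space device reduces Cesàro means to convex combinations of approximate fixed points.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $x\in K$. Give $X^n$ the norm $(\frac1n\sum_j\|y_j\|^q)^{1/q}$, and define*

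$$\mathbf T(y_0,\dots,y_{n-1})=(Ty_{n-1},Ty_0,\dots,Ty_{n-2}).$$

*Then $K^n$ and $\mathbf T$ satisfy Assumption 3.1. There is a convex combination $\mathbf z$ of points with $\mathbf T$-residual at most $n^{-1/q}$ such that*

$$\|\mathbf z-\mathbf T\mathbf z\|=\|T_nx-TT_nx\|.$$

*The product norm inherits (2.1), and for $q=2$ it inherits (2.2), with the same constants.*

*Proof.* The vector $\mathbf x=(x,Tx,\dots,T^{n-1}x)$ differs from $\mathbf T\mathbf x$ in at most one coordinate. Its residual is therefore at most $n^{-1/q}$. The same holds for its cyclic shifts, because they commute with $\mathbf T$. Their average is $\mathbf z=(T_nx,\dots,T_nx)$. The other assertions follow by summing over coordinates. $\square$

**Lemma 3.2.** *Let Assumption 3.1 and (2.1) hold. Let $\delta>0$ and $0<\eta\le\frac12$. The midpoint of any two points of $F_\delta$ lies within $\eta$ of a point of $F_{\delta'}$, where $\delta'=q\delta/(\gamma\eta^{q-1})$.*

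*Proof.* Let $a,b\in F_\delta$, $z=(a+b)/2$ and $u=(b-a)/2$. Choose $t$ with $t\delta=\gamma\eta^q/q$, and put $y=Q_tz$ and $e=z-y$. By (2.6),

$$\|u\pm e\|\le\|u\|+t\delta\le1 .$$

Thus (2.1) gives

$$\gamma\|e\|^q\le(\|u\|+t\delta)^q-\|u\|^q\le qt\delta=\gamma\eta^q .$$

So $\|e\|\le\eta$ and $\|Ay\|=\|e\|/t\le\delta'$. $\square$

**Theorem 3.1.** *Let Assumption 3.1 and (2.1) hold. There are $c,C>0$, depending only on $q$ and $\gamma$, such that*

$$\|z-Tz\|\le C\exp\big(-c\sqrt{\log(1/\delta)}\big)\qquad\forall\,z\in\operatorname{conv}F_\delta,\ 0<\delta\le1, \tag{3.1}$$

$$\|T_nx-TT_nx\|\le C\exp\big(-c\sqrt{\log n}\big)\qquad\forall\,x\in K,\ n\ge1. \tag{3.2}$$

*Proof.* Write $z=\sum\lambda_ix_i$ with $x_i\in F_\delta$. Let $Y_r$ be the average of $2^r$ independent samples from the distribution $\sum\lambda_i\delta_{x_i}$, and let $Y_r'$ be an independent copy. Put $\sigma_r=\mathbb E\|Y_r-Y_r'\|^q$.

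If $Z,Z'$ are independent copies of the symmetric vector $Y_r-Y_r'$, then both $(Z+Z')/2$ and $(Z-Z')/2$ have the law of $Y_{r+1}-Y_{r+1}'$. Hence (2.1) gives $(1+\gamma)\sigma_{r+1}\le\sigma_r$. By Jensen's inequality, some average of $2^r$ points of $F_\delta$ lies within $(1+\gamma)^{-r/q}$ of $z$.

Let $r\ge1$, and apply Lemma 3.2 in $r$ successive rounds with $\eta=2^{-r}$. The average then lies within $r2^{-r}$ of a point whose residual is at most

$$\delta(q/\gamma)^r2^{(q-1)r^2}\le\delta\,2^{br^2},\qquad b=q+\log_2(q/\gamma).$$

Since $A$ is 2-Lipschitz,

$$\|Az\|\le2(1+\gamma)^{-r/q}+2r2^{-r}+\delta\,2^{br^2}.$$

Take $r=\lfloor(\log_2(1/\delta)/(2b))^{1/2}\rfloor$, so that the last term is at most $\sqrt\delta$. If this integer is zero, use $\|Az\|\le1$. This proves (3.1). Lemma 3.1 gives (3.2) after a change of constants. $\square$

Each of the $r$ rounds above multiplies the residual by a power of $1/\eta$. Under (2.2), this factor can be replaced by a constant. Define the Peetre-type functional

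$$\varphi(x,t)=\inf_{y\in K}\big(\|x-y\|+t\|Ay\|\big).$$

We have $\|Ax\|\le2\varphi(x,1)$. Also $\varphi\le1$, because $\|AQ_sx\|\le1/s$ for every $s>0$.

**Lemma 3.3.** *Let Assumption 3.1 and (2.2) hold. Put $L=(4800\kappa)^2$ and $s_j=2-2^{-j}$. If $x\pm2h\in K$ and $t>0$, then*

$$\varphi(x,t)\le\frac12\sum_\pm\varphi(x\pm h,Lt)+\frac1{400}\sum_{j\ge0}\sum_\pm2^{-j}\varphi(x\pm s_jh,16^jLt). \tag{3.3}$$

*Proof.* Put $t_j=16^jLt$, and let $D$ be any number larger than the double sum in (3.3). Choose $y_j^\pm\in K$ with

$$\|y_j^\pm-(x\pm s_jh)\|+t_j\|Ay_j^\pm\|\le2^jD .$$

For $j=0$, the left side can be taken arbitrarily close to its infimum.

We have $y_{j+1}^+-y_j^+=2^{-j-1}(h+r_j)$ with $\|r_j\|\le6\cdot4^jD$. Also $\|Ay_j^+-Ay_{j+1}^+\|\le2\cdot8^{-j}D/t_0$. By (2.5) and (2.3),

$$\langle Ay_j^+-Ay_{j+1}^+,Jh\rangle\le\langle Ay_j^+-Ay_{j+1}^+,Jh-J(h+r_j)\rangle\le12\kappa\,2^{-j}D^2/t_0 .$$

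Sum over $j$, using $Ay_j^+\to0$, and repeat the argument with $-h$. With $a=y_0^-$ and $b=y_0^+$, we obtain

$$\langle Ab-Aa,Jh\rangle\le48\kappa D^2/t_0. \tag{3.4}$$

Put $z=(a+b)/2$, $u=(b-a)/2$, $y=Q_tz$ and $e=z-y=tAy$. Then $b-y=u+e$, $y-a=u-e$ and $\|u-h\|\le D$. Apply (2.5) to the pairs $(b,y)$ and $(y,a)$. Together with (2.3) and (3.4), this gives

$$\begin{aligned}\frac{2\|e\|^2}{\kappa t}&\le\langle Ay,J(u+e)-J(u-e)\rangle\\&\le\langle Ab,J(u+e)\rangle-\langle Aa,J(u-e)\rangle\\&\le\frac{48\kappa D^2+2\kappa D(D+\|e\|)}{t_0}.\end{aligned}$$

Thus $\|e\|^2\le(\kappa^2/L)(25D^2+D\|e\|)$, which implies $\|e\|\le6\kappa D/\sqrt L=D/800$. Finally,

$$\varphi(x,t)\le\|x-z\|+2\|e\|\le\tfrac12\|a-(x-h)\|+\tfrac12\|b-(x+h)\|+D/400 .$$

Passing to the infima proves (3.3). $\square$

**Lemma 3.4.** *Let Assumption 3.1 and (2.2) hold, and let $x_1,\dots,x_m\in F_\delta$. For a probability vector $\lambda$, put*

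$$x(\lambda)=\sum_i\lambda_ix_i,\qquad\Psi(\lambda)=\min_{i_0}\sum_{i\ne i_0}\sqrt{\lambda_i}.$$

*Then, with $B=2L^{1/8}$, for all $\lambda$, all $t>0$ and all integers $r\ge0$,*

$$\varphi(x(\lambda),t)\le(0.98)^r\,\Psi(\lambda)+B^r(\delta t)^{1/8}. \tag{3.5}$$

*Proof.* Let $\lambda_{i_0}$ be a largest coordinate; this index attains the minimum defining $\Psi$. Since $\|x(\lambda)-x_{i_0}\|\le\Psi(\lambda)$, we have

$$\varphi(x(\lambda),t)\le\min\{1,\Psi(\lambda)+\delta t\}.$$

This gives (3.5) for $r=0$.

Suppose (3.5) holds for $r$. For $i\ne i_0$, choose $\mu_i=\pm\lambda_i/2$ successively, with each sign opposite to that of the current partial sum. Every partial sum then has absolute value at most $\lambda_{i_0}/2$. Put $\mu_{i_0}=-\sum_{i\ne i_0}\mu_i$. Then $\lambda+s\mu$ is a probability vector for $|s|\le2$. For $1\le s\le2$,

$$\Psi(\lambda+s\mu)+\Psi(\lambda-s\mu)\le\big(\sqrt{1+s/2}+\sqrt{1-s/2}\big)\Psi(\lambda)\le1.94\,\Psi(\lambda).$$

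Apply (3.3) with $h=\sum\mu_ix_i$, and insert the induction hypothesis. The first term of (3.5) is multiplied by at most

$$1.94\Big(\frac12+\frac2{400}\Big)<0.98 .$$

The second is multiplied by at most $L^{1/8}\big(1+\frac2{400}\sum_j2^{-j/2}\big)<B$. $\square$

**Theorem 3.2.** *Let Assumption 3.1 and (2.2) hold. There are absolute constants $c,C>0$ such that*

$$\|z-Tz\|\le C\sqrt\kappa\,\delta^{c/\log(2\kappa)}\qquad\forall\,z\in\operatorname{conv}F_\delta,\ 0<\delta\le1, \tag{3.6}$$

$$\|T_nx-TT_nx\|\le C\sqrt\kappa\,n^{-c/\log(2\kappa)}\qquad\forall\,x\in K,\ n\ge1. \tag{3.7}$$

*Proof.* By (2.4), $z$ lies within $\sqrt{\kappa/m}$ of an average of $m$ points of $F_\delta$. Since $\Psi\le\sqrt m$, Lemma 3.4 gives

$$\|Az\|\le2\sqrt{\kappa/m}+2(0.98)^r\sqrt m+2B^r\delta^{1/8}.$$

Take $r=\lfloor\log(1/\delta)/(16\log B)\rfloor$ and $m=\lceil(0.98)^{-r}\rceil$. The right side is then at most $5\sqrt\kappa\,(0.98)^{r/2}+2\delta^{1/16}$. Since $\log B$ is comparable to $\log(2\kappa)$, this proves (3.6). Lemma 3.1 with $q=2$ gives (3.7) after a change of constants. $\square$

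Neither exponent in Theorem 3.2 can be relaxed. The next theorem is proved in Section 4.

**Theorem 3.3.** *Let $1<p\le2\le q<\infty$ with $(p,q)\ne(2,2)$, and let $\varepsilon>0$. There is a $p$-uniformly smooth and $q$-uniformly convex space $X$ that is $(1+\varepsilon)$-isomorphic to $\ell_2$ and has the following property. For some compact convex $K\subset X$ with $\operatorname{diam}K\le1$, some nonexpansive $T:K\to K$ and some $x\in K$,*

$$\|T_nx-TT_nx\|\ge\exp\big(-C\sqrt{\log n}\big)$$

*for all sufficiently large $n$. The constant $C$ depends only on $p$ and $q$.*

**Corollary 3.1.** *Let $1<p\le2\le q<\infty$. The convergence in (1.2) has a polynomial rate in every $p$-uniformly smooth, $q$-uniformly convex space if and only if $p=q=2$. In all other cases, the worst-case order in this class is $\exp(-\Theta(\sqrt{\log n}))$, with constants depending on the space.*

**Corollary 3.2.** *Let $X=L^p$ with $1<p<\infty$, and let Assumption 3.1 hold. For $0<\varepsilon\le\frac12$, the residual of $T_nx$ is at most $\varepsilon$ whenever $n\ge\exp(C_p\log^2(1/\varepsilon))$.*

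*Proof.* The space $L^p$ is $\max\{2,p\}$-uniformly convex [2], so Theorem 3.1 applies. $\square$

## 4. The example

It suffices to treat two cases.

- **Case I:** $p<2$ and $q=2$.
- **Case II:** $p=2$ and $q>2$.

Fix an integer $\ell\ge25$ such that $(\ell-12)(2-p)\ge16$ in Case I, and $(\ell-12)(q-2)\ge16$ in Case II. For a sufficiently large integer $M$, put

$$R=2^{10M},\quad m=R^2,\quad\Lambda=R^5,\quad H=R^7,\quad\theta=R^{-\ell},\quad\delta=R^{5-M}.$$

Let $I=\{1,\dots,m\}\times\{1,\frac12,\frac14,\dots,\frac1R\}$. Its elements are written $c=(i,\lambda)$. Put $I_0=I\cup\{0\}$, so that $|I_0|\le R^3$, and let

$$X_M=\mathbb R^m\times\mathbb R^{I_0}.$$

We write points as $z=(x,y)$ with $t=y_0$, and directions as $k=(h,\xi)$ with $\tau=\xi_0$. The Euclidean norm is $|\cdot|$. The symbol $O(\cdot)$ hides absolute constants.

The idea is as follows. The coordinates $y_c$ are lightly weighted copies of the coordinates of $x$, and the flow contracts them. When their increments are large, this contraction decreases the norm. When their increments are small, a weak coupling contracts $x$ instead. The coordinate $t$ is a fast clock, which slows the flow before the copies can drift away from $x$.

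### 4.1. The norm

Put $\nu=1/H$ in Case I and $\nu=1$ in Case II. Choose an odd $C^1$ function $g$ such that

$$0\le g'\le10,\qquad g=0\text{ on }[0,2],\qquad g(3)\ge1,$$

$$|g(s)-\nu s|\le3\text{ for all }s,\qquad g(s)=\nu s\text{ for }s\ge2H .$$

In Case I, one may let $g$ increase from $1$ to $2$ on $[3,2H]$. In Case II, one may take $g(s)=s$ for $s\ge3$. Define

$$\Theta(s)=\frac{s^2}{2H}+\int_0^sg(s')\,ds'=\frac12\Big(\nu+\frac1H\Big)s^2+\omega(s).$$

The function $\Theta$ is even and convex, and

$$\frac1H\le\Theta''\le11,\qquad\Theta(2)=\frac2H,\qquad\Theta(s)\ge\max\Big\{\frac{s^2}{2H},\,|s|-3\Big\}. \tag{4.1}$$

The remainder $\omega$ is constant for $|s|\ge2H$. It satisfies $\omega=O(H)$ and $\omega',\omega''=O(1)$. For $h\ne0$, put

$$W(k)=|h|^2\Big(1+\theta\sum_{c\in I_0}\Theta\big(\xi_c/|h|\big)\Big),$$

and extend $W$ by continuity. Define a Hilbert norm by

$$|k|_*^2=|h|^2+\frac\theta2\Big(\nu+\frac1H\Big)|\xi|^2 .$$

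**Lemma 4.1.** *The function $W$ is $C^1$, and $\|k\|=\sqrt{W(k)}$ is a norm. With $\psi=R^{11-\ell}$,*

$$\big|W(k)-|k|_*^2\big|\le\psi|k|_*^2. \tag{4.2}$$

*For $d\ne0$ and $s^2=|k|_*^2+|d|_*^2$,*

$$\tfrac14|d|_*^q\,s^{2-q}\le\Delta(k,d)\le12\,|d|_*^p\,s^{2-p}. \tag{4.3}$$

*Proof.* We have

$$W(k)-|k|_*^2=\theta\sum_{c\in I_0}|h|^2\omega(\xi_c/|h|),$$

which gives (4.2). Each summand is 2-homogeneous in $(h,\xi_c)$. It is $C^2$ away from $(h,\xi_c)=0$, because $\omega$ is eventually constant. Hence it is $C^1$ with a Lipschitz derivative.

Let $d=(h',\xi')$, $a=\langle h,h'\rangle/|h|$ and $u=\xi_c/|h|$. The second derivative of $|h|^2\omega(\xi_c/|h|)$ in the direction $d$ is

$$\omega''\xi_c'^2+2(\omega'-u\omega'')\xi_c'a+(2\omega-2u\omega'+u^2\omega'')a^2+(2\omega-u\omega')(|h'|^2-a^2),$$

where $\omega$ and its derivatives are evaluated at $u$. This equals

$$\omega''\xi_c'^2+O(H)|\xi_c'||h'|+O(H^2)|h'|^2 .$$

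The middle term has absolute value at most $\xi_c'^2/(2H)+O(H^3)|h'|^2$. Since $\theta|I_0|H^3\le1/R$, the second derivative of $W$ along any line with direction $d$ satisfies, almost everywhere,

$$|h'|^2+\frac\theta{2H}|\xi'|^2\le W''\le3|h'|^2+12\theta|\xi'|^2 .$$

The same bounds hold directly on lines where $h$ vanishes identically. Thus $W$ is convex, even, 2-homogeneous and positive away from zero, so $\sqrt W$ is a norm. Integrating twice gives

$$\tfrac14|d|_*^2\le\Delta(k,d)\le6H|d|_*^2\quad\text{in Case I},$$

$$\tfrac1{4H}|d|_*^2\le\Delta(k,d)\le12|d|_*^2\quad\text{in Case II}.$$

In addition, (4.2) gives $\big|\Delta(k,d)-|d|_*^2\big|\le2\psi s^2$.

In Case I, the choice of $\ell$ yields

$$\Delta(k,d)-|d|_*^2\le(6H|d|_*^2)^{p/2}(2\psi s^2)^{1-p/2}\le|d|_*^ps^{2-p}.$$

Since $|d|_*\le s$, this proves (4.3).

In Case II, if $|d|_*^2\ge4\psi s^2$, then $\Delta(k,d)\ge\frac12|d|_*^2$. Otherwise the choice of $\ell$ gives $(|d|_*/s)^{q-2}\le1/H$, and we use $\Delta(k,d)\ge|d|_*^2/(4H)$. Either way, (4.3) follows. $\square$

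### 4.2. The set and the vector field

For $c=(i,\lambda)\in I$, put

$$e_c(z)=y_c-\frac{40x_i}\lambda,\qquad r(z)=\sqrt{1+|x|^2}+\frac t2 .$$

Define the compact convex set

$$K_M=\Big\{z:\ 0\le t\le R,\ \ |x|\le R+t,\ \ y_c\ge0\text{ and }|e_c|\le\frac{2t}\Lambda\text{ for all }c\in I\Big\}.$$

On $K_M$ we have $|y_c|\le81R^2$ and $|z|\le R^4$. Since $\|\cdot\|\le2|\cdot|$, it follows that $\operatorname{diam}K_M\le R^5$.

Take a nonincreasing $C^1$ function $\zeta$ with $\zeta=1$ on $[0,1]$, $\zeta=0$ on $[2,\infty)$ and $|\zeta'|\le2$. With $u_i=|x_i|/r$, put

$$\chi_{(i,\lambda)}=\begin{cases}\zeta(u_i/\lambda)-\zeta(2u_i/\lambda),&\lambda>1/R,\\ \zeta(Ru_i),&\lambda=1/R.\end{cases}$$

These functions are nonnegative and $C^1$. On $K_M$ we have $u_i<1$, so $\sum_\lambda\chi_{(i,\lambda)}=1$. Moreover,

$$\chi_{(i,\lambda)}\ne0\quad\Longrightarrow\quad u_i\le2\lambda\ \text{ and }\ \lambda\le2u_i+1/R. \tag{4.4}$$

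Put $b=r^{-M-1}$, and define $w=(U,V)$ by

$$U_i=\frac{\theta b}R\sum_\lambda\chi_{(i,\lambda)}\frac\lambda{40}\,e_{(i,\lambda)},\qquad V_c=(y_c+r)^{-M}\ \ (c\in I),\qquad V_0=\Lambda r^{-M}.$$

The vector field is $v(z)=w(z)-\delta z$. It is $C^1$ near $K_M$.

**Lemma 4.2.** *The forward flow $(\Phi_s)_{s\ge0}$ of $v$ leaves $K_M$ invariant. It also leaves $K_M\cap\{|x|\le1+t\}$ invariant.*

*Proof.* Let $z\in K_M$. Since $t\le2r$, we have $|U_i|\le4\theta r^{-M}/(R\Lambda)$. Consequently,

$$|U|\le r^{-M}\le V_0,\qquad\Big|V_c-\frac{40U_i}\lambda\Big|\le2r^{-M}=\frac{2V_0}\Lambda .$$

Thus $w(z)$ belongs to the convex cone defined by $t\ge0$, $y_c\ge0$ and $|e_c|\le2t/\Lambda$. For $0<\varepsilon<1/\delta$, so does

$$z+\varepsilon v(z)=(1-\varepsilon\delta)z+\varepsilon w(z).$$

The inequality $|U|\le V_0$ shows that this step preserves each of the constraints $|x|\le R+t$ and $|x|\le1+t$. Finally, if $t=R$, then $V_0\le\Lambda(R/2)^{-M}\le\delta R$. Lemma 2.3 now applies to both sets. $\square$

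**Lemma 4.3.** *Each $\Phi_s$ is nonexpansive on $K_M$ for the norm $\|\cdot\|$.*

*Proof.* We claim that

$$DW(k)\big[Dw(z)k\big]\le0\qquad\forall\,z\in K_M,\ k\in X_M. \tag{4.5}$$

By continuity and homogeneity, we may assume $|h|=1$. Write $Dw(z)k=(\dot h,\dot\xi)$. Then

$$DW(k)\big[Dw(z)k\big]=f\,\langle h,\dot h\rangle+\theta\sum_{c\in I_0}\Theta'(\xi_c)\dot\xi_c, \tag{4.6}$$

where

$$f=2+\theta\sum_{c\in I_0}\big(2\omega(\xi_c)-\xi_c\omega'(\xi_c)\big)\in[1,3].$$

*Step 1: the coordinates $y_c$.* Write $\sigma=Dr(z)k=\beta+\tau/2$, where $|\beta|\le1$. For $c\in I$, put $a_c=M(y_c+r)^{-M-1}$, so that $a_c\le Mb$. We have

$$\dot\xi_c=a_c(-\sigma-\xi_c),\qquad\dot\xi_0=\tfrac12\Lambda Mb\,(-2\beta-\tau).$$

Since $\Theta$ is even and convex,

$$\Theta'(\xi_c)\dot\xi_c\le a_c\big(\Theta(\sigma)-\Theta(\xi_c)\big),\qquad\Theta'(\tau)\dot\xi_0\le\tfrac12\Lambda Mb\big(\Theta(2)-\Theta(\tau)\big),$$

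and $\Theta(\sigma)\le\frac12(\Theta(2)+\Theta(\tau))$. Now use $|I|\le\Lambda/2$ and $\Lambda M\Theta(2)=2M/R^2\le1/(4R)$. Summing gives

$$\sum_{c\in I_0}\Theta'(\xi_c)\dot\xi_c\le\frac b{4R}-b\,\Theta(\tau)-\sum_{c\in I}a_c\Theta(\xi_c). \tag{4.7}$$

If $\chi_c\ne0$, then (4.4) and the definition of $K_M$ give $y_c\le81r$. Hence

$$a_c\ge82^{-M-1}b\ge\frac{3b}R\qquad\text{whenever }\chi_c\ne0. \tag{4.8}$$

*Step 2: the coordinate $x$.* Differentiate $U$ and use $\sum_\lambda\chi_{(i,\lambda)}=1$ to obtain

$$\frac R\theta\langle h,\dot h\rangle\le-b+\frac b{40}\sum_{c=(i,\lambda)}\chi_c\lambda|h_i||\xi_c|+\sum_{c\in I}\big|D(b\chi_c)k\big|\,|e_c|. \tag{4.9}$$

By (4.4) and the Cauchy–Schwarz inequality,

$$\sum_{c=(i,\lambda)}\chi_c\lambda|h_i|\le\sum_i(2u_i+1/R)|h_i|\le\frac{2|x|}r+\frac{\sqrt m}R\le3 .$$

Since $|\xi_c|\le3+\Theta(\xi_c)$, the middle term of (4.9) is at most

$$\frac{9b}{40}+b\sum_{c\in I}\chi_c\Theta(\xi_c).$$

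As a function of $u_i$, each $\chi_c$ is $2R$-Lipschitz. Therefore $|D(b\chi_c)k|\le3Rb(2+|\tau|)/r$. Also $|e_c|\le4r/\Lambda$. So the last term of (4.9) is at most

$$\frac{12b}R(2+|\tau|)\le b\Big(\frac14+\Theta(\tau)\Big).$$

Since $1\le f\le3$, we conclude that

$$f\,\langle h,\dot h\rangle\le\frac{\theta b}R\Big(-\frac12+3\Theta(\tau)+3\sum_{c\in I}\chi_c\Theta(\xi_c)\Big). \tag{4.10}$$

*Step 3: conclusion.* By (4.7), (4.8) and (4.10), the right side of (4.6) is at most $-\theta b/(4R)$. This proves (4.5).

For $z,z'\in K_M$, integrate (4.5) along the segment joining them, with $k=z-z'$. This gives

$$DW(z-z')\big[v(z)-v(z')\big]\le-2\delta\,W(z-z')\le0 .$$

Hence $W(\Phi_sz-\Phi_sz')$ is nonincreasing in $s$. $\square$

### 4.3. The orbit

Let $S$ cyclically permute the index $i$ in both $x_i$ and $y_{(i,\lambda)}$. It is a linear isometry that preserves $K_M$ and commutes with the flow. Thus $T=S\Phi_1$ is a nonexpansive self-mapping of $K_M$.

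Let $z_1,\dots,z_m\in K_M$ be the points with $t=0$, with all $e_c=0$, and with $x$ equal to $R$ times a standard basis vector. We order them so that $Sz_i=z_{i+1}$ cyclically.

**Lemma 4.4.** *If $R^{\ell+8}\le n\le R^{M-\ell-11}$, then $\|T_nz_1-TT_nz_1\|\ge\frac12R^{-\ell}$.*

*Proof.* At $z_1$ we have $r\ge R$ and $U=0$. Therefore

$$\|v(z_1)\|\le2\big(R^{3/2-M}+R^{5-M}+R^{9-M}\big)\le R^{10-M}.$$

Since the flow is nonexpansive, the speed along a trajectory does not increase. Hence

$$\|T^jz_1-S^jz_1\|=\|\Phi_jz_1-z_1\|\le jR^{10-M}.$$

Let $\bar z=\frac1m\sum_iz_i$. The average of $z_1,Sz_1,\dots,S^{n-1}z_1$ lies within $(m/n)\operatorname{diam}K_M$ of $\bar z$. Thus

$$\|T_nz_1-\bar z\|\le\frac{R^7}n+nR^{10-M}\le2R^{-\ell-1}. \tag{4.11}$$

At $\bar z$ we have $|x|=1$ and $t=0$. By Lemma 4.2, its trajectory satisfies $|x|\le1+t$. Whenever $t\le1$ on this trajectory, we have $r\le3$, and so

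$$\dot t\ge\Lambda3^{-M}-\delta\ge1 .$$

The $t$-coordinate of $\Phi_1\bar z$ is therefore at least $1$. Since $S\bar z=\bar z$, (4.1) gives

$$\|\bar z-T\bar z\|=\|\bar z-\Phi_1\bar z\|\ge\sqrt{\theta/(2H)}\ge R^{-\ell}.$$

As $I-T$ is 2-Lipschitz, (4.11) completes the proof. $\square$

*Proof of Theorem 3.3.* Let $X$ be the $\ell_2$-sum of the spaces $X_M$ for $M\ge M_0$. By (4.2), it is $(1+\varepsilon)$-isomorphic to $\ell_2$ when $M_0$ is large. Let $|\cdot|_*$ now denote the $\ell_2$-sum of the Hilbert norms.

The quantities $\Delta(k,d)$, $|d|_*^2$ and $s^2$ are additive over the summands. When $p<2$ or $q>2$, respectively, Hölder's inequality gives

$$\sum_M|d_M|_*^p\,s_M^{2-p}\le|d|_*^p\,s^{2-p},\qquad\sum_M|d_M|_*^q\,s_M^{2-q}\ge|d|_*^q\,s^{2-q},$$

where terms with $d_M=0$ are omitted. For exponent 2 these are identities. So (4.3) holds in $X$.

For $\|k\|=1$ and $\|d\|\le1$, we get

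$$\tfrac12\big(\|k+d\|+\|k-d\|\big)\le\sqrt{1+\Delta(k,d)}\le1+C\|d\|^p .$$

For $\|k+d\|=\|k-d\|=1$, we get

$$1-\|k\|\ge\tfrac12\Delta(k,d)\ge c\|d\|^q .$$

Thus $X$ is $p$-uniformly smooth and $q$-uniformly convex.

Write $R_M=2^{10M}$ and let

$$K=\prod_{M\ge M_0}R_M^{-6}K_M .$$

This set is compact and convex, and its diameter is at most $1$. Let $T$ act on each factor by the rescaled mapping of Section 4.3. Then $T$ is nonexpansive. Let $x$ have the rescaled point $z_1$ in each factor.

For large $n$, take $M=\lceil\sqrt{\log_2n}\,\rceil$. Then $M\ge M_0$ and

$$R_M^{\ell+8}\le2^{(M-1)^2}<n\le2^{M^2}\le R_M^{M-\ell-11}.$$

Lemma 4.4, applied in the $M$th factor, gives

$$\|T_nx-TT_nx\|\ge\tfrac12R_M^{-\ell-6}\ge\exp\big(-C\sqrt{\log n}\big),$$

where $C$ depends only on $\ell$. $\square$

## 5. Conclusions

Among $p$-uniformly smooth and $q$-uniformly convex spaces, the worst-case residual of the Cesàro means of a nonexpansive self-mapping has two regimes. It decays polynomially when $p=q=2$, and it has order $\exp(-\Theta(\sqrt{\log n}))$ otherwise. In the second regime, Cesàro averaging can be slower than every power of $n$, while Krasnosel'skiĭ–Mann averaging keeps its $O(n^{-1/2})$ rate.

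We have not determined the best constants in the exponents. The lower bound concerns the whole class, and it does not decide whether a particular space, such as $L^p$ with $p\ne2$, has a polynomial rate.
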